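\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vbeta}{\boldsymbol\beta}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\vmu}{\boldsymbol\mu}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{What the squared loss cannot see:\\ sparse linear regression under $L$-subexponential covariates}
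\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $L$-subexponential covariates and noise of finite variance, $\ell_1$-penalized Huber regression is known to attain the Gaussian error bound. We ask whether the squared loss could do the same, given a better penalty, tuning rule or analysis. It cannot. Split the $n$ observations into $K$ blocks, and allow an estimator to be an arbitrary function of the $K$ squared loss functions. When $d/s$ is at most polynomial in $n/s$, we prove that the minimax error for $s$-sparse coefficients in $\R^d$, at a fixed confidence level, is of order
\[
\sigma\sqrt{\frac{s\log(d/s)}{n}}\sqrt{1+\frac{\log(d/s)}{K}}.
\]
Thus every penalized least squares method loses a factor $\sqrt{\log(d/s)}$, although nothing is lost for subGaussian covariates. Of order $\log(d/s)$ blocks are necessary and sufficient to remove this factor, and a blockwise Huber regression is optimal for every $K$. For covariates with finitely many moments the loss is polynomial: in high dimension the best error obtainable from the squared loss is $\sigma(s/n)^{1/4}$, up to a logarithm.
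\end{abstract}

\section{Introduction}
We work with the model
\begin{align}\label{model}
y_i=\vx_i^\top\vbeta^*+\xi_i,\quad i=1,\dots,n.
\end{align}
Here $\vbeta^*\in\R^d$ has at most $s$ nonzero entries, and $d/s\ge3$. The covariates $\vx_i$ are i.i.d.\ with $\E\vx_i=0$ and $\E\vx_i\vx_i^\top=I$. The noises $\xi_i$ are i.i.d., independent of the covariates, and satisfy $\E\xi_i^2\le\sigma^2$. The benchmark from the Gaussian case \cite{BLT} is the bound
\begin{align}\label{gauss}
\|\hat\vbeta-\vbeta^*\|_2\lesssim\sigma(r_{d,s}+r_\delta),\qquad r_{d,s}=\sqrt{\frac{s\log(d/s)}{n}},\quad r_\delta=\sqrt{\frac{\log(1/\delta)}{n}},
\end{align}
with probability at least $1-\delta$.

Sasai \cite{Sas} proved that $\ell_1$-penalized Huber regression satisfies \eqref{gauss} for $L$-subexponential covariates. He also argued that the squared loss is ill suited to such covariates, because $\xi_i\vx_i$ is no longer subexponential and the usual concentration argument breaks down. This leaves three possible culprits: the proof, the $\ell_1$ penalty, and the loss itself.

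In this study we show that the loss itself is at fault. The function $\vbeta\mapsto\sum_i(y_i-\vx_i^\top\vbeta)^2$ does not contain enough information to attain \eqref{gauss}, whatever is done with it. We also determine how the information returns when the loss is reported separately on $K$ blocks of observations. The resulting minimax rate interpolates between least squares ($K=1$) and the result of \cite{Sas} ($K=n$).

Below, $c$ and $C$ denote positive constants whose values may vary. These constants, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $L,A,p,q$ of the statement concerned. We abbreviate $\Lambda=\log(d/s)$ and $u=\log(1/\delta)$.

\section{Related work, the estimation method and key idea}
\subsection{Some definitions}
For a random variable $f$, let $\|f\|_{\psi_\alpha}=\inf\{t>0:\E\exp(|f/t|^\alpha)\le2\}$ and $\|f\|_{L_p}=(\E|f|^p)^{1/p}$.

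\begin{definition}[Classes of covariates]
Among the laws on $\R^d$ with mean $0$ and covariance $I$, let $\mc E_L$ consist of those with $\|\langle\vx,\vv\rangle\|_{\psi_1}\le L\|\vv\|_2$ for all $\vv$. These are called $L$-subexponential. Replacing $\psi_1$ by $\psi_2$ gives the $L$-subGaussian laws, and replacing it by $L_p$ gives the class $\mc M_{p,L}$.
\end{definition}

Let $K$ divide $n$, and fix a partition of $\{1,\dots,n\}$ into blocks $I_1,\dots,I_K$ of size $m=n/K$. Put
\begin{align}
\mc L_k(\vbeta)=\sum_{i\in I_k}(y_i-\vx_i^\top\vbeta)^2,\qquad \Gamma_k=\sum_{i\in I_k}\binom{\vx_i}{y_i}\binom{\vx_i}{y_i}^{\!\top}.
\end{align}
The function $\mc L_k$ and the matrix $\Gamma_k$ determine each other.

\begin{definition}[Squared-loss estimator]
A $K$-block squared-loss estimator is any measurable function of $\Gamma=(\Gamma_1,\dots,\Gamma_K)$ and of independent randomness. It may depend on $s,\sigma,\delta$ and the classes of laws. No computational restriction is imposed.
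\end{definition}

For $K=1$ this covers least squares with any penalty or constraint, including the lasso, SLOPE, SCAD and best subset selection. It also covers the Dantzig selector, the square-root lasso, orthogonal matching pursuit, and Bayes rules under a Gaussian likelihood. For general $K$ it covers $K$-fold cross-validation of these methods, divide-and-conquer aggregates of them, and median-of-means versions of least squares on the given blocks.

\begin{definition}[Minimax error]
For a class $\mc X$ of covariate laws and $q\ge2$, let $\mc R_K(\mc X,q,\delta)$ be the infimum of all $r$ for which some $K$-block squared-loss estimator satisfies $\PP(\|\hat\vbeta-\vbeta^*\|_2>r)\le\delta$ in every model \eqref{model} with covariate law in $\mc X$ and $\|\xi_i\|_{L_q}\le\sigma$.
\end{definition}

The setting of \cite{Sas} is $\mc X=\mc E_L$ and $q=2$.

\subsection{Related work}
Least squares with an $\ell_1$ penalty or constraint was analyzed for subexponential covariates and noise in \cite{SBR,GK}, under a condition of the form $n\gtrsim s\log^2(d/s)$. For subWeibull covariates and noise with $q$ moments, the lasso bound of \cite{KC} contains an additional term of order $\sqrt s\,n^{1/q-1}$ times logarithms. These are upper bounds for particular estimators. Theorem \ref{t:one} gives the exact form of the additional term for subexponential covariates, and shows that no use of the squared loss avoids it.

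Lower bounds under heavy-tailed noise are known for the empirical mean at high confidence \cite{Cat}, and for least squares over certain function classes \cite{HW}. They also concern particular estimators. Ours hold at a fixed confidence level, for all functions of $\Gamma$, and the effect they describe disappears for subGaussian covariates. We are not aware of an earlier lower bound of this kind.

The closest minimax result is for the sparse sequence model. Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} found the rate $\sqrt s\log(ed/s)$ for subexponential noise and the rate $\sqrt s(d/s)^{1/p}$ for noise with tail exponent $p$. They contrast these with regression on well-spread random designs, where the Gaussian rate is available. We find that the sequence-model rates reappear in such regression problems once the data are reduced to $\Gamma_1$, with the \emph{covariates} in the role of the noise.

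\subsubsection{Other related work}
Median-of-means versions of the lasso \cite{LM,LL} attain the Gaussian rate with of order $s\log(ed/s)$ blocks. Our result shows that, in the present setting, the right number is of order $\log(d/s)$. Huber-type aggregation of blockwise losses appears, in a different form, in \cite{MM}. For covariates of finite kurtosis, estimators that see the individual observations reach an error of order $\sqrt{s\log d/n}$, under some conditions on the size of $\vbeta^*$ \cite{LLC,SF}. This should be compared with Theorem \ref{t:poly}.

\subsection{The estimation method and key idea}
Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. We apply the Huber loss to the residual norm of each block:
\begin{align}\label{est}
\hat\vbeta\in\argmin_{\vbeta\in\R^d}\{F(\vbeta)+\lambda\|\vbeta\|_1\},\qquad F(\vbeta)=\frac{\theta^2}{K}\sum_{k=1}^KH\left(\frac{\sqrt{\mc L_k(\vbeta)}}{\theta\sqrt m}\right).
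\end{align}
This is a convex program. For $K=n$ it is the estimator of \cite{Sas}. For $K=1$ the optimality conditions show that $\hat\vbeta$ lies on the lasso path.

The lower bound comes from the following picture. Take $\sigma=1$. Finite variance allows each block to contain an observation $i$ with $|\xi_i|\approx\sqrt m$. This observation contributes about $\pm\vx_i/\sqrt m$ to $m^{-1}\sum_{l\in I_k}y_l\vx_l$, so a single covariate vector enters without being averaged. Raising $\beta^*_j$ by $\tau/\sqrt m$ then looks like moving the single entry $x_{ij}$ by $\tau$ in each block. Under exponential tails this coincidence has probability about $e^{-K\tau}$. It therefore occurs in about $s$ of the $d$ columns when $K\tau\approx\Lambda$. The resulting error is $\tau\sqrt{s/m}=\Lambda\sqrt{s/(nK)}$.

The difficulty is to show that the rest of $\Gamma_k$ does not give the coincidence away. When $d>m$, the matrix $\Gamma_k$ is singular and determines the block up to a rotation of its rows, so a Gaussian approximation of $\Gamma_k$ in total variation is not available. Instead we join the two explanations by a path of distributions. Integration by parts along rotations of pairs of rows yields random variables that are orthogonal to every function of $\Gamma$. A suitable sum of them cancels the leading part of the score of the path.

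\section{Main results and key propositions}
In the first two theorems, $L\ge L_0$ is fixed, where $L_0$ is a numerical constant. All proofs are in the Appendix.

\begin{theorem}\label{t:main}
Fix $A\ge1$. Suppose that $d/s\le(n/s)^A$, $e^{-6K}\le\delta\le1/200$ and $n\ge C(s+\log(1/\delta))$. Then
\begin{align}\label{main}
\mc R_K(\mc E_L,2,\delta)\asymp\sigma\left(r_{d,s}\sqrt{1+\frac{\log(d/s)}{K}}+r_\delta\right),
\end{align}
and \eqref{est} attains this rate.
\end{theorem}

At a fixed confidence level, \eqref{gauss} is therefore attainable from $K$ squared losses if and only if $K\gtrsim\log(d/s)$. For $L$-subGaussian covariates one block suffices, by Proposition \ref{p:upper} below.

For a single block we can allow the dimension to be exponentially large, and the noise to have more moments.

\begin{theorem}\label{t:one}
Fix $q\ge2$ and suppose that $n\ge Cs\log^4(d/s)$. Then
\begin{align}
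\mc R_1(\mc E_L,q,1/200)\asymp\sigma\left(\sqrt{\frac{s\log(d/s)}{n}}+\frac{\sqrt s\,\log(d/s)}{n^{1-1/q}}\right),
\end{align}
and \eqref{est} attains this rate.
\end{theorem}

For $q=2$ the rate is $\sigma\sqrt{s\log^2(d/s)/n}$. So under the assumptions of \cite{Sas}, the squared logarithm enters the error itself, and no lower bound on $n$ removes it. For $q>2$ the second term dominates only when $\log(d/s)>n^{1-2/q}$.

With heavier covariates the gap becomes polynomial.

\begin{theorem}\label{t:poly}
Fix $p>4$ and $L\ge L_0(p)$, and suppose that $s\log d\le cn^{1-4/p}$. Then
\begin{align}
\min\left\{\sqrt{\frac sn}\Big(\frac ds\Big)^{1/p},\Big(\frac sn\Big)^{1/4}\right\}\lesssim\frac{\mc R_1(\mc M_{p,L},2,1/200)}{\sigma}\lesssim\min\left\{\sqrt{\frac sn}\Big(\frac ds\Big)^{1/p},\Big(\frac{s\log d}{n}\Big)^{1/4}\right\}.
\end{align}
\end{theorem}

We do not determine the subexponential rate outside the ranges of Theorems \ref{t:main} and \ref{t:one}. Some restriction beyond $n\gg s\Lambda^2$ is necessary. Indeed, take $s=1$ and $\log d\asymp n^{2/5}$. Since $\mc E_L\subset\mc M_{8,CL}$, Theorem \ref{t:poly} gives an error of order at most $\sigma n^{-3/20}$, whereas $\sqrt{s\Lambda^2/n}\asymp n^{-1/10}$.

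The theorems rest on two propositions. The first analyzes \eqref{est}.

\begin{proposition}\label{p:upper}
Let the covariate law be in $\mc E_L$, let $0<\delta<1/4$, and let $\theta\ge4\sigma\delta^{-1/K}$. Let $B$ be either $\theta\sqrt m$ or any number with $\PP(\max_i|\xi_i|>B)\le\delta$. For a sufficiently large $c_1=c_1(L)\ge1$, put
\begin{align}
r_0=\frac{c_1\sqrt{s\Lambda+u}}{n}\left(\theta\sqrt n+B\sqrt{\Lambda+u}\right),\qquad\lambda=\frac{2r_0}{\sqrt s}.
\end{align}
If $r_0\le c\theta$, then with probability at least $1-4\delta$ every solution of \eqref{est} satisfies $\|\hat\vbeta-\vbeta^*\|_2\le41r_0$. For $L$-subGaussian covariates the same holds with $B=0$.
\end{proposition}

The second is the lower bound. It remains valid when the laws of the covariates and of the noise are known to the statistician. As usual in minimax bounds, these laws depend on the parameters of the problem.

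\begin{proposition}\label{p:lower}
Let $q\ge2$, $\tau\ge1$, $0<\gamma\le\min\{1/4,\tau^{-2}\}$ and $J=3K-2$. Suppose that, for a sufficiently large numerical constant $c_2$,
\begin{align}\label{cond}
d\ge s\gamma^{-J},\qquad n\ge c_2K^2\tau^4s\gamma^{1-J}.
\end{align}
Let $g$ be standard Gaussian, and let $N$ be an independent random integer with $\PP(N=k)\propto\gamma^{|k|}$, $k\in\mathbb Z$. There exist a covariate law with independent coordinates, each a standardized copy of $g+\tau N$ or of $g$, and a symmetric noise law with $\|\xi_i\|_{L_q}\le\sigma$, with the following property. For every $K$-block squared-loss estimator there is an $s$-sparse $\vbeta^*$ such that
\begin{align}
\PP\left(\|\hat\vbeta-\vbeta^*\|_2>c\,\sigma\tau\sqrt s\,m^{1/q-1}\right)>1/200.
\end{align}
\end{proposition}

\appendix
\section{Proofs of the key propositions}
\subsection{Preparation}
For $\vw\in\R^d$, let $\|\vw\|_{(s)}$ be the $\ell_2$ norm of its $s$ largest entries in absolute value. The other entries are at most $\|\vw\|_{(s)}/\sqrt s$ in absolute value, so
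\begin{align}\label{dual}
|\langle\vw,\vv\rangle|\le\|\vw\|_{(s)}\left(\|\vv\|_2+\|\vv\|_1/\sqrt s\right).
\end{align}
The first lemma uses a sparse analogue of the comparison of weak and strong moments in \cite{LN}.

\begin{lemma}\label{l:moment}
Let the covariate law be in $\mc E_L$, let $\va\in\R^n$ be fixed, and put $\vw=\sum_ia_i\vx_i$. For every real $k\ge2\Lambda$,
\begin{align}
\big(\E\|\vw\|_{(s)}^k\big)^{1/k}\le C\sqrt{s\Lambda+k}\,\big(\|\va\|_2+\sqrt k\|\va\|_\infty\big).
\end{align}
For $L$-subGaussian covariates the term with $\|\va\|_\infty$ can be omitted.
\end{lemma}
\begin{proof}
Let $t=\min\{s,\lfloor k/\Lambda\rfloor\}$. Averaging over the $t$-subsets of the top $s$ coordinates and using Jensen's inequality,
\[
(t/s)^{k/2}\|\vw\|_{(s)}^k\le\binom st^{-1}\sum_{T\subset\{1,\dots,d\},\,|T|=t}\|\vw_T\|_2^k.
\]
Each $\|\vw_T\|_2$ is at most twice the maximum of $\langle\vw,\vv\rangle$ over a fixed net of at most $5^t$ unit vectors. Also $\binom dt/\binom st\le(ed/s)^t$. Hence
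\[
\big(\E\|\vw\|_{(s)}^k\big)^{1/k}\le2\sqrt{s/t}\,(5ed/s)^{t/k}\sup_{\|\vv\|_2=1}\|\langle\vw,\vv\rangle\|_{L_k}.
\]
Here $s/t\le1+2s\Lambda/k$ and $(5ed/s)^{t/k}\le5e^2$. By Bernstein's inequality \cite[Theorem 2.8.2]{Ver}, the supremum is at most $C(\sqrt k\|\va\|_2+k\|\va\|_\infty)$. In the subGaussian case it is at most $C\sqrt k\|\va\|_2$.
\end{proof}

The second lemma is Gaussian integration by parts, in the manner of Stein, along a rotation.

\begin{lemma}\label{l:rot}
Let $\vz=\vmu+\vg$ and $\vz'=\vmu'+\vg'$, where $\vmu,\vmu'$ are fixed and $\vg,\vg'$ are independent standard Gaussian vectors. Let $f$ be a smooth, compactly supported function of $(\vz,\vz')$ that depends only on $\vz\vz^\top+\vz'\vz'^\top$. Then, for each coordinate $j$,
\begin{align}
\E\left[f\cdot\left\{z_j+z'_j\big(\langle\vg,\vmu'\rangle-\langle\vmu,\vg'\rangle\big)\right\}\right]=0.
\end{align}
\end{lemma}
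\begin{proof}
The operator $\mc D=\langle\vz',\nabla_{\vz}\rangle-\langle\vz,\nabla_{\vz'}\rangle$ generates the rotations
\[
(\vz,\vz')\mapsto(\vz\cos t+\vz'\sin t,\ \vz'\cos t-\vz\sin t).
\]
These preserve $f$ and Lebesgue measure. Hence $\mc Df=0$ and $\int\mc D(fz'_j\phi)=0$, where $\phi$ is the joint density. Finally, $\mc Dz'_j=-z_j$ and
\[
\mc D\log\phi=-\langle\vz',\vg\rangle+\langle\vz,\vg'\rangle=-\langle\vmu',\vg\rangle+\langle\vmu,\vg'\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:upper}}
Write $\vxi_{(k)}=(\xi_i)_{i\in I_k}$. We have $-\nabla F(\vbeta^*)=\vw:=n^{-1}\sum_ia_i\vx_i$, where
\[
a_i=\xi_i\big/\max\big\{1,\ \|\vxi_{(k)}\|_2/(\theta\sqrt m)\big\}\quad(i\in I_k).
\]
Thus $\|\va\|_2\le\theta\sqrt n$, and $\|\va\|_\infty\le B$ with probability at least $1-\delta$. The latter bound is not needed in the subGaussian case.

Call block $k$ good if $\|\vxi_{(k)}\|_2\le\theta\sqrt m/2$, and let $\mc G$ be the union of the good blocks. A block fails to be good with probability at most $(2\sigma/\theta)^2$. Therefore $\PP(|\mc G|<n/2)\le2^K(2\sigma/\theta)^K\le\delta$. From now on we condition on a noise vector for which both events hold.

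Lemma \ref{l:moment} with $k=2\Lambda+u$ and Markov's inequality give, with probability at least $1-\delta$,
\begin{align}\label{grad}
\|\vw\|_{(s)}\le r_0.
\end{align}

Next let $\mc V=\{\vv:\|\vv\|_2=1,\ \|\vv\|_1\le5\sqrt s\}$. Choose $T=T(L)$ so that $\E\langle\vx_i,\vv\rangle^4\le T^2/4$ for unit $\vv$, and put $\varphi(t)=\min\{t^2,T^2\}$. Since $\varphi(t)\ge t^2-t^4/T^2$, we have $\E\varphi(\langle\vx_i,\vv\rangle)\ge3/4$ on $\mc V$. The function $\varphi$ is $2T$-Lipschitz and vanishes at $0$. Symmetrization and contraction \cite[Chapter 11]{BLM}, followed by \eqref{dual} and Lemma \ref{l:moment} with $k=2\Lambda$, give
\[
\E\sup_{\vv\in\mc V}\Big|\sum_{i\in\mc G}\big\{\varphi(\langle\vx_i,\vv\rangle)-\E\varphi(\langle\vx_i,\vv\rangle)\big\}\Big|\le C\sqrt{s\Lambda}\,(\sqrt n+\sqrt\Lambda).
\]
By the bounded differences inequality, the supremum exceeds its mean by more than $T^2\sqrt{nu}$ with probability at most $\delta$. The condition $r_0\le c\theta$ implies $s\Lambda+u\le c^2n$. So for small $c$, with probability at least $1-\delta$,
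\begin{align}\label{rsc}
\inf_{\vv\in\mc V}\sum_{i\in\mc G}\varphi(\langle\vx_i,\vv\rangle)\ge\frac{3n}{8}-\frac n8=\frac n4.
\end{align}

Assume \eqref{grad} and \eqref{rsc}, and suppose that $\|\hat\vbeta-\vbeta^*\|_2>r:=41r_0$. Let $\vv$ be the positive multiple of $\hat\vbeta-\vbeta^*$ with $\|\vv\|_2=r$. By convexity, the objective at $\vbeta^*+\vv$ is at most its value at $\vbeta^*$. Put $D(\vv)=F(\vbeta^*+\vv)-F(\vbeta^*)+\langle\vw,\vv\rangle\ge0$. By \eqref{dual} and the sparsity of $\vbeta^*$,
\begin{align}\label{basic}
D(\vv)\le r_0\Big(r+\frac{\|\vv\|_1}{\sqrt s}\Big)+\lambda\big(2\sqrt s\,r-\|\vv\|_1\big)=5r_0r-\frac{r_0\|\vv\|_1}{\sqrt s}.
\end{align}
In particular $\vv/r\in\mc V$.

Consider the convex function $H(\|\cdot\|_2)$ on $\R^m$ at a point of norm at most $1/2$. Its first-order remainder for an increment $\mathbf h$ equals $\|\mathbf h\|_2^2/2$ when $\|\mathbf h\|_2\le1/2$, and is nondecreasing along rays. It is therefore at least $\frac12\min\{\|\mathbf h\|_2^2,1/4\}$. Keeping only the good blocks,
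\[
D(\vv)\ge\frac1{2K}\sum_{k\text{ good}}\min\Big\{\frac1m\sum_{i\in I_k}\langle\vx_i,\vv\rangle^2,\frac{\theta^2}4\Big\}\ge\frac1{2n}\sum_{i\in\mc G}\min\Big\{\langle\vx_i,\vv\rangle^2,\frac{\theta^2}4\Big\}\ge\frac{r^2}8.
\]
The last step uses \eqref{rsc} and $Tr\le\theta/2$, which holds for small $c$. With \eqref{basic} this gives $r\le40r_0$, a contradiction. \qed

\subsection{Proof of Proposition \ref{p:lower}}
In Steps 1--3 all constants are numerical. Note that \eqref{cond} implies $m\ge2$.

\subsubsection{Step 1: the model and the prior}
Put $d'=\lfloor s\gamma^{-J}\rfloor\le d$ and $h=m^{1/q}\le\sqrt m$. Until the end of Step 4 we use the unnormalized model
\begin{align}
\vx_i=\vg_i+\vb_i,\qquad\xi_i=\epsilon_i+\zeta_i,\qquad y_i=\vx_i^\top\vbeta+\xi_i.
\end{align}
Its ingredients are independent and are chosen as follows.
\begin{itemize}
\item The $g_{ij}$ and $\epsilon_i$ are standard Gaussian.
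\item The $b_{ij}$ are copies of $\tau N$ for $j\le d'$, and $b_{ij}=0$ for $j>d'$.
\item We set $\zeta_i=\pm h/U_i$, with a fair sign and $U_i$ uniform on $\{1,\dots,m\}$.
\end{itemize}
Then $\E|\zeta_i|^q\le2$ and $\E\zeta_i^2\le2$. Write $\nu=\E(\tau N)^2$ and $a=\tau^2\gamma d'$. The assumptions on $\gamma$ give
\begin{align}\label{mom}
\nu\le C\gamma\tau^2\le C,\qquad\E(\tau N)^4\le C\gamma\tau^4\le C\tau^2,\qquad a\ge\tau^2/2.
\end{align}

Define
\[
\kappa=(m-1)(1+\nu),\qquad\rho=\tau h/\kappa,\qquad\omega=s/(12d')\le\gamma^J/6.
\]
For $j\le d'$, let $\beta_j=\rho$ with probability $\omega$ and $\beta_j=0$ otherwise, independently of everything else. For $j>d'$, let $\beta_j=0$. The latent variable $\vartheta=(\vbeta,(\vb_i)_i,(\zeta_i)_i)$ is discrete. Denote its law by $\Pi$, and the conditional law of $\Gamma$ given $\vartheta$ by $Q_\vartheta$.

Let $V_k=\min_{i\in I_k}U_i$, and let $i_k$ be the first index attaining this minimum. Then $|\zeta_{i_k}|=h/V_k$, and $\PP(V_k>t)\le e^{-t}$ for integers $t\ge0$. We claim that
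\begin{align}\label{event}
\PP\Big(\sum_kV_k\le J\Big)\ge0.6.
\end{align}
For $K=1$ the complementary probability is at most $1/e$. For $K\ge2$ we use $\E(V_k-1)\le1/(e-1)<0.6$ and Markov's inequality, which bound it by $0.6K/(2K-1)\le0.4$.

Fix $j\le d'$ and a value $\vartheta$ with $\beta_j=\rho$. For $t\in[0,\rho]$, define $\vartheta^t$ by
\begin{align}
\beta_j^t=t,\qquad b^t_{i_kj}=b_{i_kj}+(\rho-t)\kappa/\zeta_{i_k}\quad(k=1,\dots,K),
\end{align}
leaving all other entries unchanged. Thus $\vartheta^\rho=\vartheta$. In $\vartheta^0$ the $j$th coefficient is zero, and one entry in each block has moved by $\pm\tau V_k$, which keeps it in $\tau\mathbb Z$. The map $\vartheta\mapsto\vartheta^0$ is injective. On the event in \eqref{event},
\begin{align}\label{ratio}
\frac{\Pi(\vartheta^0)}{\Pi(\vartheta)}\ge\frac{1-\omega}{\omega}\,\gamma^{\sum_kV_k}\ge1.
\end{align}
Steps 2 and 3 prove that
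\begin{align}\label{tv}
\E\left[\TV(Q_\vartheta,Q_{\vartheta^0})\mid\beta_j=\rho\right]\le0.1.
\end{align}

\subsubsection{Step 2: cancelling the score}
Let $\E_t$ denote expectation given $\vartheta^t$, so that only the Gaussian variables are random. Let $f$ be a smooth, compactly supported function of $\Gamma$ with values in $[0,1]$. Differentiating the Gaussian density of $(\vx_l,y_l)_{l\le n}$ in $t$ gives
\begin{align}\label{score}
\frac{d}{dt}\E_tf=\E_t\left[f\sum_{k=1}^K\Big(\sum_{l\in I_k}\epsilon_lx_{lj}-\frac{\kappa g_{i_kj}}{\zeta_{i_k}}\Big)\right].
\end{align}

Fix a block $k$, write $i=i_k$, and take $l\in I_k\setminus\{i\}$. Every row $(\vx,y)$ is the image of $(\vx,\xi)$ under the same invertible linear map. So, conditionally on the other rows, Lemma \ref{l:rot} applies to $\vz=(\vx_i,\xi_i)$ and $\vz'=(\vx_l,\xi_l)$. It gives $\E_t[fT_l]=0$, where
\begin{align}
T_l&=x_{ij}+x_{lj}\big(\langle\vg_i,\vb_l\rangle+\epsilon_i\zeta_l-\langle\vb_i^t,\vg_l\rangle-\zeta_i\epsilon_l\big)\nonumber\\
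&=(1+\nu)g_{ij}-\zeta_i\epsilon_lx_{lj}+D_l,\\
D_l&=\langle\vg_i,\,x_{lj}\vb_l-\nu\ve_j\rangle-\langle\vb_i^t,\,x_{lj}\vg_l-\ve_j\rangle+\epsilon_i\zeta_lx_{lj}.\label{D}
\end{align}
Here $\ve_j$ is the $j$th basis vector, and we used $x_{ij}=g_{ij}+b_{ij}^t$.

Add $\zeta_i^{-1}\sum_{l\in I_k\setminus\{i\}}T_l$ to the $k$th summand in \eqref{score}. The terms $\epsilon_lx_{lj}$ with $l\ne i$ cancel. By the choice of $\kappa$, the multiples of $g_{ij}$ cancel too. We obtain
\begin{align}
\frac d{dt}\E_tf=\E_t\Big[f\sum_kR_k\Big],\qquad R_k=\epsilon_{i_k}x_{i_kj}+\frac1{\zeta_{i_k}}\sum_{l\in I_k\setminus\{i_k\}}D_l.
\end{align}
Integrating in $t$ and taking the supremum over $f$ yields
\begin{align}\label{tvint}
\TV(Q_\vartheta,Q_{\vartheta^0})\le\int_0^\rho\E_t\Big|\sum_kR_k\Big|\,dt.
\end{align}

\subsubsection{Step 3: the size of the remainder}
Fix $t$, and now average over the $\vb_l$ and $\zeta_l$ as well. The variables $R_k$ do not involve $\vbeta$, and they are independent across blocks.

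Within a block, condition on $\zeta=(\zeta_l)_l$ and on $(\vb_i,\vg_i,\epsilon_i)$, where $i=i_k$. The $D_l$ are then independent. They are also centered, because
\[
\E x_{lj}\vb_l=\nu\ve_j,\qquad\E x_{lj}\vg_l=\ve_j,\qquad\E x_{lj}=0.
\]
In particular $\E R_k=0$.

Given $\zeta$ alone, \eqref{mom} bounds the second moments of the three terms in \eqref{D}, respectively, by
\begin{align*}
\E\|x_{lj}\vb_l\|_2^2&\le(1+\nu)\nu d'+\E(\tau N)^4\le Ca,\\
(3+\nu)\,\E[\|\vb_i^t\|_2^2\mid\zeta]&\le C(\nu d'+\tau^2V_k^2)\le CaV_k^2,\\
(1+\nu)\zeta_l^2&\le C\zeta_l^2.
\end{align*}
The second line uses that $\E x_{lj}^2\vg_l\vg_l^\top$ is diagonal with entries at most $3+\nu$. Moreover, $\E[\epsilon_i^2x_{ij}^2\mid\zeta]\le1+\nu+\tau^2V_k^2\le CaV_k^2$. Consequently
\[
\E[R_k^2\mid\zeta]\le CaV_k^2+\frac{CV_k^2}{h^2}\sum_{l\in I_k}\big(aV_k^2+\zeta_l^2\big).
\]

For each fixed $l\in I_k$, $V_k$ is at most the minimum of the other $m-1$ variables $U_{l'}$. That minimum is independent of $\zeta_l$, and exceeds an integer $v$ with probability at most $e^{-v/2}$. Hence $\E V_k^4\le C$ and $\E V_k^2\zeta_l^2\le C$. Since $h^2\le m$ and $a\ge1/2$, we get $\E R_k^2\le Cma/h^2$.

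By \eqref{tvint}, the Cauchy--Schwarz inequality and $\rho\le2\tau h/m$, the square of the left side of \eqref{tv} is at most
\[
\rho^2\,\frac{Cna}{h^2}\le\frac{CK^2\tau^4\gamma d'}{n}\le\frac C{c_2}.
\]
This proves \eqref{tv} for large $c_2$.

\subsubsection{Step 4: from testing to estimation}
Let $S$ be the support of $\vbeta$, and let $\hat S\subset\{1,\dots,d'\}$ be any possibly randomized function of $\Gamma$. Sum over the values $\vartheta$ with $\beta_j=\rho$ and $\sum_kV_k\le J$. By injectivity, \eqref{ratio}, \eqref{event} and \eqref{tv},
\begin{align*}
\PP(j\in\hat S\triangle S)&\ge\sum_\vartheta\Pi(\vartheta)\big\{Q_\vartheta(j\notin\hat S)+Q_{\vartheta^0}(j\in\hat S)\big\}\\
&\ge\sum_\vartheta\Pi(\vartheta)\big\{1-\TV(Q_\vartheta,Q_{\vartheta^0})\big\}\ge\omega(0.6-0.1).
\end{align*}
Summing over $j\le d'$ gives $\E|\hat S\triangle S|\ge s/24$.

Suppose that some estimator satisfies $\|\hat\vbeta-\vbeta\|_2^2\le\rho^2s/1000$ with probability at least $199/200$, for every $s$-sparse $\vbeta$. Let $\hat S=\{j\le d':\hat\beta_j>\rho/2\}$ if this set has at most $2s$ elements, and $\hat S=\emptyset$ otherwise. If $|S|\le s$ and the error bound holds, then $|\hat S\triangle S|\le s/250$. In every case $|\hat S\triangle S|\le2s+|S|$. Also, by Markov's inequality,
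\[
\E\big[|S|\,\mathrm I_{|S|>s}\big]=\frac s{12}\,\PP\big(\mathrm{Bin}(d'-1,\omega)\ge s\big)\le\frac s{144}.
\]
Hence
\[
\E|\hat S\triangle S|\le\frac s{250}+\frac{3s}{200}+\frac{3s}{144}<\frac s{24},
\]
a contradiction.

It remains to normalize. Divide the first $d'$ covariates by $\sqrt{1+\nu}$, and multiply the responses by $\sigma/(\sqrt q+2)$. The covariance becomes $I$, and the noise has $L_q$ norm at most $\sigma$. This operation is a known bijection of $\Gamma$, and it multiplies each coefficient by at least $\sigma/(\sqrt q+2)$. Since $\rho\ge c\tau m^{1/q-1}$, the proposition follows. \qed

\section{Proofs of the main theorems}
We use the standard lower bound
\begin{align}\label{std}
\mc R_K(\mc X,q,\delta)\gtrsim\sigma(r_{d,s}+r_\delta)\qquad(\delta\le1/200),
\end{align}
valid whenever $\mc X$ contains the standard Gaussian law. It holds even for unrestricted estimators. With Gaussian covariates and Gaussian noise of variance $\sigma^2/q$, the Kullback--Leibler divergence between two samples is $qn\|\vbeta-\vbeta'\|_2^2/(2\sigma^2)$. Fano's inequality then gives the first term, and the Bretagnolle--Huber inequality gives the second; see \cite{RWY,MVS}.

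We also note that, for $\tau\ge2$, the choice $\gamma=e^{-\tau}$ satisfies $\gamma\le\min\{1/4,\tau^{-2}\}$ and
\[
\E e^{|\tau N|/2}\le1+2\sum_{k\ge1}e^{-k\tau/2}\le3.
\]
The covariates of Proposition \ref{p:lower} then have independent centered coordinates whose $\psi_1$ norms are bounded by a numerical constant. By Bernstein's inequality, their law belongs to $\mc E_{L_0}$ for a numerical $L_0$.

\subsection{Proof of Theorem \ref{t:main}}
For the upper bound, apply Proposition \ref{p:upper} with $\delta/4$ in place of $\delta$, with $\theta=16e^6\sigma$, and with $B=\theta\sqrt m$. Since $u\le6K$, we have $r_\delta\sqrt{\Lambda/K}\le\sqrt6\,r_{d,s}$. Hence $r_0$ has the order of the right side of \eqref{main}. The condition $r_0\le c\theta$ follows from $\Lambda\le A\log(n/s)$ and $n\ge C(s+u)$.

For the lower bound, put $\Lambda_*=\log(\min\{d,n\}/s)\ge\Lambda/A$ and $\tau=\Lambda_*/(6K)$. Let $\tau_0\ge2$ be a large numerical constant. If $\tau<\tau_0$, then $\Lambda/K\le6A\tau_0$, and \eqref{std} suffices. Otherwise take $\gamma=e^{-\tau}$. Then $\Lambda_*\ge6\tau_0$ is large, and
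\[
\gamma^{-J}\le e^{\Lambda_*/2}\le d/s,\qquad c_2K^2\tau^4\gamma^{1-J}\le c_2\Lambda_*^4e^{\Lambda_*/2}\le e^{\Lambda_*}\le n/s.
\]
Proposition \ref{p:lower} with $q=2$ gives a lower bound of order $\sigma\tau\sqrt{s/m}\gtrsim\sigma\Lambda\sqrt{s/(nK)}$. Together with \eqref{std}, this proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{t:one}}
For the upper bound, apply Proposition \ref{p:upper} with $K=1$, $\delta=1/800$, $\theta=3200\sigma$ and $B=\sigma(800n)^{1/q}$.

For the lower bound, \eqref{std} suffices if $\Lambda<2$. Otherwise take $\tau=\Lambda$ and $\gamma=e^{-\tau}=s/d$. Since $J=1$, condition \eqref{cond} reduces to $n\ge c_2s\Lambda^4$. Proposition \ref{p:lower} and \eqref{std} complete the proof. \qed

\subsection{Proof of Theorem \ref{t:poly}}
\subsubsection{Lower bound}
Take $\tau=\min\{(d/s)^{1/p},(n/(c_2s))^{1/4}\}$. If $\tau<2$, then \eqref{std} suffices. Otherwise put $\gamma=\tau^{-p}$. The assumptions of Proposition \ref{p:lower} hold with $K=1$, and $\E|\tau N|^p\le2\sum_{k\ge1}k^p4^{1-k}$. By the Marcinkiewicz--Zygmund inequality, the covariate law is in $\mc M_{p,L_0(p)}$. The proposition gives the lower bound $c\sigma\tau\sqrt{s/n}$, as claimed.

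\subsubsection{Upper bound}
We use two published inequalities, in which $C$ is numerical.
\begin{itemize}
\item[(a)] (Oliveira \cite{Oli}.) Let $\vz_i\in\R^k$ be i.i.d.\ with $(\E\langle\vz_1,\vw\rangle^4)^{1/2}\le M\,\E\langle\vz_1,\vw\rangle^2$ for all $\vw$. With probability at least $1-\delta'$, for all $\vw$,
\[
\frac1n\sum_i\langle\vz_i,\vw\rangle^2\ge\Big(1-CM\sqrt{\frac{k+\log(2/\delta')}{n}}\Big)\E\langle\vz_1,\vw\rangle^2.
\]
\item[(b)] (Tropp \cite{Tro}.) For independent centered symmetric $s\times s$ matrices $Y_i$, in operator norm,
\[
\E\Big\|\sum_iY_i\Big\|\le C\sqrt{\log(2s)}\,\Big\|\sum_i\E Y_i^2\Big\|^{1/2}+C\log(2s)\big(\E\max_i\|Y_i\|^2\big)^{1/2}.
\]
\end{itemize}

Assume $\sigma=1$, and let $X$ be the design matrix. Put $\alpha=C_1\sqrt{s\log d/n}$ with $C_1$ large. If the constant $c$ in the theorem is small, then $\alpha\le1/4$. Call a set $S$ of size $s$ admissible if the corresponding columns satisfy $\|X_S\|^2\le(1+\alpha)n$. Let $\hat\vbeta$ minimize $\mc L_1$ over the vectors supported on an admissible set, with $\hat\vbeta=0$ if there is no such set. This estimator is a function of $\Gamma_1$.

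Fix a set $S^*$ of size $s$ containing the support of $\vbeta^*$. For $Y_i=\vx_{i,S^*}\vx_{i,S^*}^\top-I$ we have
\[
\|\E Y_i^2\|\le sL^4,\qquad\big(\E\max_i\|Y_i\|^2\big)^{1/2}\le1+sL^2n^{2/p}.
\]
By (b), the assumption $s\log d\le n^{1-4/p}$ and Markov's inequality, $S^*$ is admissible with probability at least $0.999$.

We next show that admissible directions are only weakly correlated with the noise. Let $\chi_i$ be the indicator of $\sqrt\alpha|\xi_i|\le1$. Given the data, draw independent signs $\eta_i$ with means $\sqrt\alpha\chi_i\xi_i$. The vectors $\vz_i=\chi_i(\vx_i,\eta_i)$ are i.i.d.\ and satisfy $\|\langle\vz_i,\vw\rangle\|_{L_4}\le(L+1)\|\vw\|_2$. Since $\vx_i$ is centered and independent of $(\chi_i,\eta_i)$,
\[
\E\vz_i\vz_i^\top=\PP(\chi_i=1)\,I\succeq(1-\alpha)I.
\]
By (a) and a union bound over supports, with probability at least $0.9995$,
\begin{align}\label{low}
\frac1n\sum_i\chi_i\big(\langle\vx_i,\vv\rangle-t\eta_i\big)^2\ge(1-2\alpha)\big(\|\vv\|_2^2+t^2\big)\quad\text{for all $2s$-sparse $\vv$ and all $t\in\R$.}
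\end{align}
So with probability at least $0.999$, the data are such that \eqref{low} has conditional probability at least $1/2$. Also $\|\vxi\|_2^2\le1000n$ with probability at least $0.999$.

Fix data with these two properties, and a unit vector $\vv$ supported on an admissible set. Taking $t=0$ and $t=\pm1$ in \eqref{low} gives
\begin{align}\label{two}
\frac1n\sum_i(1-\chi_i)\langle\vx_i,\vv\rangle^2\le3\alpha,\qquad\Big|\frac1n\sum_i\chi_i\eta_i\langle\vx_i,\vv\rangle\Big|\le\frac{5\alpha}2.
\end{align}
The second average has conditional variance at most $2/n$. By Chebyshev's inequality, it is within $3/\sqrt n\le\alpha$ of its conditional mean with probability at least $7/9$. This event intersects \eqref{low}, and therefore
\[
\Big|\frac1n\sum_i\chi_i\xi_i\langle\vx_i,\vv\rangle\Big|\le4\sqrt\alpha.
\]
For the indices with $\chi_i=0$ we use the Cauchy--Schwarz inequality and the first bound in \eqref{two}. Altogether,
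\begin{align}\label{cor1}
|\langle\vxi,X\vv\rangle|/n\le C\sqrt\alpha.
\end{align}

There is a second bound on the same quantity. The Marcinkiewicz--Zygmund inequality gives $\E[\|X^\top\vxi\|_p^p\mid\vxi]\le d(C\|\vxi\|_2)^p$. Outside a further event of probability $0.001$, every $s$-sparse unit vector $\vv$ therefore satisfies
\begin{align}\label{cor2}
|\langle\vxi,X\vv\rangle|/n\le s^{1/2-1/p}\|X^\top\vxi\|_p/n\le C\sqrt{s/n}\,(d/s)^{1/p}.
\end{align}

The four exceptional events have total probability less than $1/200$. Outside them, put $\Delta=\hat\vbeta-\vbeta^*$. By \eqref{low} with $t=0$ and the optimality of $\hat\vbeta$,
\[
\|\Delta\|_2^2/2\le\|X\Delta\|_2^2/n\le2\langle\vxi,X\Delta\rangle/n.
\]
The vector $\Delta$ is a sum of two disjointly supported vectors, each supported on an admissible set. Applying \eqref{cor1} or \eqref{cor2} to both parts proves the upper bound. \qed

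\end{document}
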